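# The Price of Disagreeing Predictions in Online Control of Cloud and Edge Resources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cloud and edge resource control problem of Jiao et al. when each of $m$ edge clouds routes its workload using its own prediction of the inputs. Every prediction is accurate to a fixed factor $\kappa>1$ and is shared over a fixed number $R\ge0$ of hops. Let $\eta=\kappa^{1/(2R+1)}$. We prove that every randomized algorithm has competitive ratio $\Omega(\exp\sqrt{\ln\eta\,\ln m})$, even with two eligible core clouds per edge cloud and any prediction window. We also give an algorithm with ratio $\exp((1+o(1))\sqrt{2\ln\eta\,\ln m})$. It assumes uncapped resources, boundedly many eligible core clouds per edge cloud, and either a delayed common record of past inputs or at least one round of local messages per time slot. When $\eta$ is a prime power, a second lower bound shows that the constant in this exponent is optimal. On the same networks, one common prediction of equal accuracy gives ratio $O(\log m)$.**

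## I. Introduction

A distributed cloud serves requests first at an edge cloud and then at one of a few eligible core clouds. Each cloud provisions Virtual Machines (VMs) and the servers that host them, and pays both to run and to start them. A core cloud pools its resources, so a VM started for one edge cloud can later serve another. To benefit from pooling, the edge clouds must avoid converging on the same core cloud at the same time, although they know the workload only through predictions.

Jiao et al. [1] formulate this problem with predictions between $\delta_l$ and $\delta_u$ times the true inputs. They state a competitive ratio that does not depend on the number of clouds, and in which inaccuracy costs a factor $\kappa^2$, where $\kappa=\delta_u/\delta_l$. The regularized problems behind this guarantee split by edge cloud. This suggests that each edge cloud could run its own predictor, with no need for the predictors to agree.

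Existing research does not settle whether that is possible. Work on covering with reconfiguration costs assumes a single controller [3], [4], and the decentralized bounds of [6] assume exact predictions and strongly convex costs.

In this paper, we show that it is impossible and determine the loss. Every edge cloud holds a prediction of the *entire* input and may read the predictions held within $R$ hops. With $m$ edge clouds, fixed $\kappa>1$, and $\eta=\kappa^{1/(2R+1)}$, we prove the following.

1. For fixed $R$, every such algorithm has ratio $\Omega(\exp\sqrt{\ln\eta\ln m})$, which exceeds every power of $\log m$. If $\eta$ is a prime power, the bound rises to $\Omega(\exp\sqrt{2\ln\eta\ln m})$ (Theorem 1).
2. The latter expression is attained for every $\eta$, up to polylogarithmic factors, when resources are uncapped and each edge cloud has boundedly many eligible core clouds. The algorithm needs a delayed common record of the past (Theorem 2), or at least one round of messages per slot (Corollary 3).
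3. Under the same assumptions, a polylogarithmic ratio is possible exactly when $R=\Omega(\log m/(\log\log m)^2)$ (Corollary 2).

The lower bounds concern decentralized routing. They do not apply to a central controller that imposes one prediction on all clouds. We also show by a short example that the guarantee of [1] fails as stated.

## II. Model Formulation

### A. Models

**Cloud and SLA:** The sets of edge and core clouds are $\mathcal I$ and $\mathcal J$, of sizes $m$ and $n$. The Service Level Agreement (SLA) lets edge cloud $i$ use a nonempty set $\mathcal J_i$ of at most $k$ core clouds. We put $\mathcal I_j=\{i:j\in\mathcal J_i\}$ and discard unusable core clouds, so $n\le km$. Two edge clouds are *neighbors*, one hop apart, if they share an eligible core cloud.

**Workload and Price:** Edge cloud $i$ receives workload $\lambda_{it}\ge0$ in slot $t\in\{1,\dots,T\}$. At any cloud $u\in\mathcal I\cup\mathcal J$, VMs and servers have operating prices $c_{ut},g_{ut}$ and reconfiguration prices $d_u,h_u$. All prices are positive. The network and the reconfiguration prices are known. The vector of workloads and operating prices in slot $t$ is $\mathcal N_t$.

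**Inaccurate Prediction:** From slot $t-w$ on, where $w$ is the window size, each edge cloud $i$ holds its own prediction of $\mathcal N_t$, obeying the bounds of [1]. After division by the known $\delta_l$, this prediction satisfies, coordinatewise,
$$\mathcal N_t\le\hat{\mathcal N}^i_t\le\kappa\,\mathcal N_t.\tag{1}$$
Each core cloud holds such a prediction of its own prices. Predictions are otherwise adversarial. Throughout, $\kappa>1$ and
$$\eta=\kappa^{1/(2R+1)}.$$

**Information:** An edge cloud routes using the predictions held by the edge clouds within $R$ hops. It may also use a common *record*: one vector $\bar{\mathcal N}_t$ satisfying (1), which becomes available to everyone in slot $t+D$, where $D\ge1$. Each cloud sets its resources after seeing the load routed to it. Shared random bits are allowed.

### B. Problem Formulation

Let $s_{ijt}\ge0$ be the amount routed from $i$ to $j\in\mathcal J_i$. The *loads* are $L_{it}=\sum_js_{ijt}$ and $L_{jt}=\sum_is_{ijt}$. Cloud $u$ runs $y_{ut}$ VMs and $z_{ut}$ servers, both initially zero. The problem is
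$$
\begin{aligned}
\min\quad&P=\sum_{t,u}\Big(c_{ut}y_{ut}+g_{ut}z_{ut}+d_u(y_{ut}-y_{u,t-1})^++h_u(z_{ut}-z_{u,t-1})^+\Big)\\
\text{s.t.}\quad&L_{it}\ge\lambda_{it},\qquad L_{ut}\le y_{ut}\le z_{ut},\qquad\forall i,u,t.
\end{aligned}
$$
This is the problem of [1] without caps, with its per-link variables summed at each cloud.

An algorithm must always be feasible for the true inputs. Its competitive ratio is the supremum of $\mathbb E[P]/P_{opt}$, where $P_{opt}$ is the offline optimum for the true inputs. We write $r^*$ for the best ratio achievable over all networks with at most $m$ edge clouds and SLA size at most $k$.

## III. Lower Bound and Analysis

### A. Existing Control Algorithms

Regularization-Assisted Control (RAC) [1] solves a regularized problem in each slot, keeps the last solution of each window as an anchor, and re-optimizes between anchors. The regularizer has a separate term for each link. For $w=0$, RAC therefore splits by edge cloud and routes with $R=0$. For small operating prices, its stated ratio is $r_1\kappa^2$, where $r_1$ depends only on $k$, the caps, and a tuning parameter.

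This guarantee fails even with exact predictions. Take one core cloud with $d=h=1$, all other prices zero, and unit caps. Let edge cloud $i$ have unit workload in slot $i$ only. The regularized solution never lowers the allocation on a link. At the first anchor from slot $m$ on, RAC has thus started $m$ VMs and $m$ servers, whereas the optimum starts one of each. The gap in the analysis is that the dual variable $\tau_{jt}$ of [1] is defined by an expression that depends on $i$.

Letting the core cloud pool its resources repairs this example. The next theorem shows that with two eligible core clouds, no decentralized repair gives a ratio independent of $m$.

**Theorem 1.** *For all $k\ge2$, $\kappa>1$, $m$, $R$, $D$ and $w$,*
$$r^*\ \ge\ \frac{\min\{1,\ln\eta\}}{20\kappa^2}\exp\sqrt{\ln\eta\,\ln m}.\tag{2}$$
*Moreover, for every prime power $q\le\eta$,*
$$r^*\ \ge\ \frac1{10\kappa^4}\exp\sqrt{2\ln q\,\ln m}.\tag{3}$$
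*Both bounds hold even if an edge cloud, when routing in slot $t$, also knows all prices, the exact workloads within $R$ hops, and all inputs and predictions of all other slots. They also hold under any per-link caps that are at least the peak workload.*

### B. Hard Instances

We turn a graph into a network by making each vertex a core cloud and each edge an edge cloud eligible for its two endpoints. In each slot, the workload peaks around a hidden root and decays geometrically with distance. The optimum routes away from the root. An edge cloud at the root cannot tell which of its two endpoints the root is.

**Lemma 1.** *Let $G$ be a $\Delta$-regular graph, and let $\rho$ be a metric on its vertices with $\rho(u,u')\le1$ for adjacent $u,u'$. Suppose that for all vertices $v,u$, at most $B\eta^{\rho(v,u)}$ vertices $u'$ adjacent to $u$ satisfy $\rho(v,u')\le\rho(v,u)$. Then every algorithm with the information allowed in Theorem 1 has ratio at least $\Delta/(5\kappa B)$ on $G$.*

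*Proof.* View edges as two-element sets, and extend $\rho$ to sets by taking the least distance. Put $\varphi(\ell)=(\ell-R)^+$. Let $G$ have $n$ vertices.

*1) Inputs.* Draw independent uniform roots $v_1,\dots,v_T$, with $T=16n$. In a slot with root $v$, the workloads are
$$\lambda_i=\eta^{-\varphi(\rho(v,i))}\le1.$$
Set $d_j=1$ at every core cloud. All other prices are sufficiently small and are predicted exactly. The record is the truth.

An edge cloud $f$ with $\rho(v,f)>R$ is given the true workloads. An edge cloud $f$ with $\rho(v,f)\le R$ is given
$$\hat\lambda^f_i=\eta^{R-\varphi(\rho(f,i))},\qquad i\in\mathcal I,\tag{4}$$
which does not depend on $v$. One endpoint of such an $f$ is within distance $R$ of $v$, and both are within $R+1$. Hence
$$-R\le\rho(v,i)-\rho(f,i)\le R+1.$$
Since $\varphi$ is nondecreasing and 1-Lipschitz, $1\le\hat\lambda^f_i/\lambda_i\le\eta^{2R+1}=\kappa$. So (1) holds.

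*2) Offline cost.* Route each workload to an endpoint farthest from the root. A core cloud at distance $\ell$ receives at most $B\eta^\ell$ workloads, each at most $\eta^{R+1-\ell}$. Its load is thus at most $\min\{\kappa B,\Delta\}$. Keep that many VMs and servers at every core cloud throughout, which requires at most one unit per link. With the other prices small enough, $P_{opt}\le\frac54n\kappa B$ for every sequence of roots.

*3) Online cost.* Fix the random bits and all roots except $v_t$. Consider an edge cloud $i=\{u,v\}$. Every $f$ within $R$ hops of $i$ satisfies $\rho(u,f)\le R$ and $\rho(v,f)\le R$. Whether $v_t=u$ or $v_t=v$, such an $f$ has workload 1 and prediction (4). Therefore $i$ routes identically in the two cases, with $s_{iut}+s_{ivt}\ge1$.

Let $X_{vt}=\sum_{i\in\mathcal I_v}\min\{1,s_{ivt}\}\le\Delta$. Summing over the $n\Delta/2$ edge clouds and averaging over the root gives $\mathbb E X_{v_tt}\ge\Delta/2$.

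Let $M_v=\max_tX_{vt}$, and let $T_v$ count the slots with root $v$. Since $T_v$ has mean 16 and variance at most 16, we have $\mathbb E|T_v-16|\le4$. Thus
$$8n\Delta\le\mathbb E\sum_tX_{v_tt}\le\mathbb E\sum_vT_vM_v\le16\,\mathbb E\sum_vM_v+4n\Delta.$$
However its resources are managed, core cloud $v$ must start at least $M_v$ VMs. So $\mathbb E[P]\ge n\Delta/4$, and some fixed sequence of roots gives the claimed ratio. ∎

### C. Proof of Theorem 1

We need small graphs of large degree that satisfy Lemma 1.

*1) Proof of (2).* Let $q$ be the largest power of two not exceeding $\eta^{-1}\exp\sqrt{\ln\eta\ln m}$. We may assume $q\ge2$, since otherwise the right side of (2) is below 1. Let $H=\lceil\ln q/\ln\eta\rceil$. For nonzero $x\in\mathbb F_q$, put
$$\gamma(x)=(x,x^3,\dots,x^{2H-1})\in\mathbb F_q^H.$$
These are the parity-check columns of a BCH code [15]. No nonempty set of at most $2H$ of them sums to zero. Otherwise, by squaring, the power sums of the corresponding elements would vanish for all exponents $1,\dots,2H$, contradicting the nonsingularity of a Vandermonde matrix.

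Let $G$ be the Cayley graph with these generators on the additive group they generate, and let $\rho$ be graph distance. The degree is $\Delta=q-1$. The number of edges is at most $q^{H+1}\le m$, because
$$(H+1)\ln q\le(\ln q+\ln\eta)^2/\ln\eta\le\ln m.$$

By symmetry, it suffices to check Lemma 1 for $v=0$. Let $u$ be at distance $\ell<H$, so $u=\sum_{x\in A}\gamma(x)$ with $|A|=\ell$. Suppose that $u+\gamma(x_0)=\sum_{x\in A'}\gamma(x)$ with $|A'|\le\ell$. The generators indexed by $A\triangle A'\triangle\{x_0\}$ sum to zero and number fewer than $2H$, so this set is empty. As $|A'|\le|A|$, we get $x_0\in A$. There are thus at most $\ell\le\eta^\ell/\ln\eta$ such vertices adjacent to $u$. For $\ell\ge H$, there are at most $\Delta\le\eta^\ell$.

Lemma 1 applies with $B=\max\{1,1/\ln\eta\}$. Since $\Delta\ge q/2\ge(4\kappa)^{-1}\exp\sqrt{\ln\eta\ln m}$, we obtain (2).

*2) Proof of (3).* The preceding graph uses little of the allowance $\eta^\ell$. The next one uses it at every distance when $q=\eta$, and is therefore smaller.

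Let $H=\lfloor\sqrt{2\log_qm}-3/2\rfloor$. We may assume $H\ge1$, since otherwise the right side of (3) is below 1. The vertices are the symmetric $H\times H$ matrices over $\mathbb F_q$. Put $\rho(u,v)=\operatorname{rank}(u-v)$, and join matrices at distance 1.

The symmetric matrices of rank one have the form $axx^{\mathsf T}$. Exactly $q^\ell-1$ of them have $x$ in a given $\ell$-dimensional subspace. Hence $\Delta=q^H-1$, and there are at most $q^{H(H+3)/2}\le m$ edges.

Again take $v=0$, and let $u$ have rank $\ell$. If $x$ is outside the column space of $u$, then, as $u$ is symmetric, some $x'$ has $ux'=0$ and $x^{\mathsf T}x'\ne0$. The column space of $u+axx^{\mathsf T}$ then contains $x$, and consequently also the column space of $u$. So the rank increases. At most $q^\ell\le\eta^\ell$ matrices adjacent to $u$ therefore have rank at most $\ell$.

Lemma 1 applies with $B=1$ and $\Delta\ge\frac12q^{-5/2}\exp\sqrt{2\ln q\ln m}$. Since $q\le\kappa$, we obtain (3). ∎

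## IV. Algorithm and Analysis

### A. Quote-Based Control

Each edge cloud computes a price quote for every core cloud and chooses its cheapest eligible one. Quotes are computed in levels, and the load a core cloud will accept grows by a factor $\eta$ per level. A disagreement by a factor $\eta$ then amounts to a shift of one level.

For accounting, we give each cloud $u$ two independent *resources* $\nu$. Their operating and reconfiguration prices $(p_{\nu t},b_\nu)$ are $(c_{ut},d_u)$ and $(g_{ut},d_u+h_u)$. A *schedule* $y=(y_{\nu t})\ge0$, which is zero for $t\le0$, costs
$$C(y)=\sum_{\nu,t}\big(p_{\nu t}y_{\nu t}+b_\nu(y_{\nu t}-y_{\nu,t-1})^+\big).$$
It *covers* given loads if both resources of each cloud are always at least that cloud's load. We write $p_{jt}=c_{jt}+g_{jt}$. In sums over core resources $\nu$, the index $j$ denotes the cloud of $\nu$. Let
$$H=\Big\lceil\sqrt{2\ln(2m)/\ln\eta}\Big\rceil,\qquad\zeta=\eta^{1/H}.$$
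The *grid* is the set of integer powers of $\zeta$. We describe one slot $t$, omitting its index where possible.

- **Step #1 (smoothing).** For each input coordinate and each $0\le\ell\le R$, edge cloud $i$ finds the largest prediction $\xi_i^{\ell}$ and the smallest prediction $\xi_i^{-\ell}$ held within $\ell$ hops. Its estimate is the geometric mean of $\xi_i^{-R},\dots,\xi_i^{R}$. This gives it a workload vector $\tilde\lambda^i$ and, by adding VM and server prices, a core price vector $\tilde p^i$.

- **Step #2 (stock).** From the record, all edge clouds compute the same reference schedule $\bar y$ for the core clouds (Lemma 4). They set $Y_\nu=\bar y_{\nu,t-D}$ and
$$\operatorname{cap}_j(\theta)=\min\{Y_\nu:\ \nu\text{ is a resource of }j,\ b_\nu>\theta\},$$
where the minimum of the empty set is $\infty$.

- **Step #3 (routing).** For an input $x=(\lambda,p)$, put $\theta_j^0(x)=\infty$ and $\pi_i^\ell(x)=\min_{j\in\mathcal J_i}\theta_j^\ell(x)$. For $\ell\ge1$, let $\theta_j^\ell(x)$ be the least grid point $\theta\ge p_j$ with
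$$\sum_{i\in\mathcal I_j:\ \pi_i^{\ell-1}(x)\ge\theta/\eta}\lambda_i\ \le\ 2\kappa k\eta^\ell\operatorname{cap}_j(\theta).\tag{5}$$
It exists because $p_j>0$ and the right side is infinite for large $\theta$. An edge cloud $i$ with $\tilde\lambda^i_i>0$ has *class* $a=\lceil\log_2\tilde\lambda^i_i\rceil$. It forms $x^i=(\min\{\tilde\lambda^i,2^a\},\tilde p^i)$, truncating coordinatewise. It routes $\tilde\lambda_i^i$ to a core cloud that attains its *quote* $\pi_i=\pi^H_i(x^i)$. An edge cloud with $\tilde\lambda^i_i=0$ routes nothing and has $\pi_i=0$.

- **Step #4 (provisioning).** Each cloud treats every height $\sigma>0$ as a unit of capacity, which is *busy* when the load is at least $\sigma$. The unit is off until first busy, and its VM and server are on whenever it is busy. In a later idle slot, let $\hat c,\hat g$ be the predicted prices summed over the current idle period, including that slot. The server is on if and only if $\hat g\le d_u+h_u$. The VM is on if and only if, in addition, $\hat c\le d_u$. The allocations are the measures of the sets of heights that are on.

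**Theorem 2.** *Without caps, and with a common record of delay $D$, this deterministic algorithm is feasible and has competitive ratio*
$$O\big(\kappa^8kD\log^2(2km)\big)\cdot\exp\sqrt{2\ln\eta\,\ln(2m)}.$$

### B. Competitive Analysis

We construct a schedule $\hat y$ that covers the algorithm's core loads, and establish
$$
\begin{aligned}
P&\le2\kappa\big(C(\hat y)+2\kappa P_{opt}\big),&&\text{(6a)}\\
C(\hat y)&\le\big(2\alpha+6\kappa^2\eta^{H+2}\big)D\,C(\bar y),&&\text{(6b)}\\
C(\bar y)&\le O(\kappa^2\log(2n))\,P_{opt},&&\text{(6c)}
\end{aligned}
$$
where $\beta=2\kappa k\eta^{H+1}$ and $\alpha=\beta(\log_2m+3)$. The theorem follows because $\eta\le\kappa$ and $\eta^H\le\kappa\exp\sqrt{2\ln\eta\ln(2m)}$.

*1) Smoothing:* Step #1 preserves accuracy and reduces the disagreement between neighbors from $\kappa$ to $\eta$.

**Lemma 2.** *The estimates satisfy (1), and the estimates of two neighbors differ by a factor of at most $\eta$ in every coordinate.*

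*Proof.* Geometric means preserve (1). If a coordinate is zero, so are all its estimates. Otherwise, let $i,i'$ be neighbors. Inclusion of balls gives $\xi_i^\ell\le\xi_{i'}^{\ell+1}$ for $-R\le\ell<R$. Hence $\prod_\ell\xi_i^\ell/\prod_\ell\xi_{i'}^\ell\le\xi_i^R/\xi_{i'}^{-R}\le\kappa$. Take the $(2R+1)$-th root. ∎

Every edge cloud thus routes at least its true workload. Step #4 ensures $L_{ut}\le y_{ut}\le z_{ut}$, so the algorithm is feasible.

*2) Provisioning:* We next compare the costs $P$ and $C$.

**Lemma 3.** *(i) If a schedule $y$ covers the algorithm's loads, then $P\le2\kappa C(y)$. (ii) Some schedule $y^*$ with $C(y^*)\le2P_{opt}$ covers the loads of an optimal solution.*

*Proof.* (i) The cost of a schedule is the integral over $\sigma$ of the cost of its indicators $\mathbf 1[y_{\nu t}\ge\sigma]$. Fix a cloud and a height that is sometimes busy. For each resource, the indicator pays for the busy slots and pays $b_\nu$ for the first start. In each gap between busy slots, it pays at least the smaller of $b_\nu$ and the total operating price of the gap.

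Step #4 pays the same for the busy slots. It pays at most $3d_u+2h_u\le2(2d_u+h_u)$ for the first start and the final idle period together. In a gap with predicted totals $\hat c,\hat g$, it pays at most $\min\{\hat c,d_u\}+\min\{\hat g,d_u+h_u\}$ to operate, and at most as much again to restart. Apply (1) and integrate over $\sigma$.

(ii) Let $(y_t,z_t)$ be the optimal allocation at a cloud. Use $y_t$ for the first resource and $z'_t=\max\{y_t,\min\{z'_{t-1},z_t\}\}$ for the second. Then $y\le z'\le z$. Each increase of $z'$ is at most the simultaneous increase of $y$, and each decrease of $z'$ is at most the simultaneous decrease of $z$. Total increase equals total decrease plus the final value, so the total increase of $z'$ is also at most that of $z$. Each resource therefore costs at most the cloud's share of $P_{opt}$. ∎

The schedule $\kappa y^*$ covers the algorithm's edge loads. Thus (6a) holds for any $\hat y$ that covers its core loads.

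*3) Reference schedule:* We use Theorem 2.7 of Gupta and Nagarajan [7]. Consider minimizing a linear objective with positive coefficients over $X\ge0$, where covering constraints arrive online and each has at most $n$ nonzero coefficients. Their deterministic algorithm only increases variables, touches only the variables of the arriving constraint, and is $O(\log(2n))$-competitive.

**Lemma 4.** *From the records, one can compute online a schedule $\bar y$ that covers the core loads of some routing of the recorded workloads and satisfies (6c).*

*Proof.* Let $\bar C\ge C$ denote cost at the recorded prices $\bar p$. For each core resource $\nu$, divide time into *epochs*. A slot joins the current epoch if the epoch's total recorded price stays at most $b_\nu$. Otherwise it opens a new epoch. An epoch $E$ opened in slot $t$ gets a variable $X_E$ of weight $\omega_E=b_\nu+\max\{b_\nu,\bar p_{\nu t}\}$.

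In slot $t$, consider every $S\subseteq\mathcal J$ and every choice of one resource at each cloud of $S$. Require the current variables of these resources to sum to at least $\sum_{i:\mathcal J_i\subseteq S}\bar\lambda_{it}$. Feed these constraints to the algorithm of [7], and let $\bar y_{\nu t}$ be the resulting value of the current variable of $\nu$. By Hall's theorem, the required routing exists. Since variables only increase, $\bar C(\bar y)\le\sum_E\omega_EX_E$ at their final values.

To bound the optimum of the covering program, take $y=\kappa y^*$. It covers a routing of the recorded workloads, and $\bar C(y)\le2\kappa^2P_{opt}$. The values $X_E=\max_{t\in E}y_{\nu t}$ are feasible.

For the first epoch of $\nu$, $X_E$ is at most the total increase of $y_\nu$. For a later epoch $E$, let $F$ be its union with the preceding epoch. The total price in $F$ exceeds $b_\nu$, so
$$b_\nu X_E\le\sum_{t\in F}\bar p_{\nu t}y_{\nu t}+b_\nu\Big(\max_{t\in F}y_{\nu t}-\min_{t\in F}y_{\nu t}\Big).$$
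Each slot lies in at most two sets $F$, and total variation is at most twice the total increase. Hence $\sum_Eb_\nu X_E=O(\bar C(y))$. Finally, $\omega_E>2b_\nu$ only for single-slot epochs, and there the excess is at most the operating price. So $\sum_E\omega_EX_E=O(\bar C(y))$. ∎

*4) Bounding the loads:* Fix a slot. The next lemma shows that the quotes pay for all load beyond $\alpha$ times the stock, although they were computed from different inputs.

**Lemma 5.** $\displaystyle\sum_jp_jL_j+\sum_\nu b_\nu(L_j-\alpha Y_\nu)^+\le3\kappa\sum_i\lambda_i\pi_i.$

*Proof.* We use two properties of (5). First, $\theta_j^\ell(x)$ is nondecreasing in $x$, by induction on $\ell$. Second,
$$\theta_j^{\ell+1}(\eta x)\le\eta\,\theta_j^\ell(x).\tag{7}$$
This is trivial for $\ell=0$. For $\ell\ge1$, put $\theta=\theta_j^\ell(x)$ and test the grid point $\eta\theta$ at level $\ell+1$ for the input $\eta x$. By induction, every edge cloud counted in this test is counted in (5) for $x$, $\ell$ and $\theta$. The left side thus grows by a factor of at most $\eta$, and the right side by a factor of at least $\eta$. This proves (7).

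Let $A\ne\emptyset$ be the set of edge clouds of class $a$ that choose $j$, and let $L_j^a$ be the amount they route. Let $x^\circ$ be the coordinatewise minimum of their inputs. They are pairwise neighbors, so Lemma 2 gives $x^\circ\le x^i\le\eta x^\circ$ for $i\in A$. With $\theta^\circ=\theta_j^H(x^\circ)$, we obtain
$$p_j\le\theta^\circ\le\theta_j^H(x^i)=\pi_i\le\pi_i^H(\eta x^\circ)\le\eta\,\pi_i^{H-1}(x^\circ).\tag{8}$$
All of $A$ is therefore counted in (5) for $x^\circ$, $H$ and $\theta^\circ$. Hence $L_j^a\le\beta\operatorname{cap}_j(\theta^\circ)$.

Fix a resource $\nu$ of $j$. Call the class *paid* if $b_\nu\le\theta^\circ$. In that case $b_\nu\le\pi_i$ for all $i\in A$. An unpaid class satisfies $2^{a-1}<L_j^a\le\beta Y_\nu$. The classes with $2^a\le\beta Y_\nu/m$ carry at most $\beta Y_\nu$ in total. The other unpaid classes have $\beta Y_\nu/m<2^a<2\beta Y_\nu$, so they number at most $\log_2m+2$. The unpaid classes thus carry at most $\alpha Y_\nu$.

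It follows that $b_\nu(L_j-\alpha Y_\nu)^+$ is at most the sum of $\tilde\lambda^i_i\pi_i$ over the edge clouds that choose $j$. By (8), so is $p_jL_j$. Sum these three terms over all core clouds and use $\tilde\lambda_i^i\le\kappa\lambda_i$. ∎

*5) Bounding the quotes:* Let $L^*$ be the core loads of any feasible routing in this slot, and put
$$\Phi=\sum_jp_jL^*_j+\sum_\nu b_\nu(L^*_j-Y_\nu)^+.$$

**Lemma 6.** $\displaystyle\sum_i\lambda_i\pi_i\le2\kappa\eta^{H+2}\,\Phi.$

*Proof.* Fix a real $\theta>0$. Let $K_j=\operatorname{cap}_j(\theta)$ if $p_j\le\theta$, and $K_j=0$ otherwise. Write $\mathcal I(S)=\{i:\mathcal J_i\subseteq S\}$, and write $\lambda(\cdot)$ and $K(\cdot)$ for sums over sets. Choose $S\subseteq\mathcal J$ to maximize $\lambda(\mathcal I(S))-2K(S)$. We claim that
$$\pi_i\le\kappa\eta^{H+2}\theta\qquad\text{for all }i\notin\mathcal I(S).\tag{9}$$

Fix such an $i$ with positive workload and class $a$, and consider the recursion on $x^i$. Let $\tau_0$ be the least grid point that is at least $\kappa\theta$, and let $\tau_\ell=(\eta\zeta)^\ell\tau_0$. Define
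$$V_\ell=\{j\notin S:\theta_j^\ell>\tau_\ell\},\qquad U_\ell=\{f\notin\mathcal I(S):\pi_f^\ell>\tau_\ell\}.$$
Let $W_\ell$ be the total workload of $U_\ell$ in $x^i$.

Suppose that $\ell\ge1$, $j\in V_\ell$ and $K_j>0$. Then $\tilde p_j^i\le\kappa\theta\le\tau_\ell$, so (5) must fail at $\tau_\ell$. Its left side therefore exceeds $2\kappa k\eta^\ell K_j$. Every edge cloud counted there belongs to $U_{\ell-1}$, because $j\notin S$ and $\tau_\ell/\eta>\tau_{\ell-1}$. Each is counted at no more than $k$ core clouds, so
$$2\kappa\eta^\ell K(V_\ell)\le W_{\ell-1}.$$
On the other hand, $U_\ell\subseteq\mathcal I(S\cup V_\ell)\setminus\mathcal I(S)$. The choice of $S$ gives $\lambda(U_\ell)\le2K(V_\ell)$. Hence $W_\ell\le\kappa\lambda(U_\ell)\le\eta^{-\ell}W_{\ell-1}$. Truncation gives $W_0\le m2^a$, and so
$$W_H\le m2^a\eta^{-H(H+1)/2}\le2^{a-1}.$$
The workload of $i$ itself in $x^i$ exceeds $2^{a-1}$. Thus $i\notin U_H$, and $\pi_i\le\tau_H\le\kappa\eta^{H+2}\theta$. This proves (9).

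Comparing $S$ with the empty set gives $\lambda(\mathcal I(S))\ge2K(S)$. Every feasible routing sends the workload of $\mathcal I(S)$ into $S$. Therefore
$$\sum_{i:\ \pi_i>\kappa\eta^{H+2}\theta}\lambda_i\ \le\ \lambda(\mathcal I(S))\ \le\ 2\big(\lambda(\mathcal I(S))-K(S)\big)\ \le\ 2\sum_j(L_j^*-K_j)^+.$$
By the definition of $K_j$,
$$\sum_j(L_j^*-K_j)^+\le\sum_j\mathbf 1[\theta<p_j]\,L_j^*+\sum_\nu\mathbf 1[\theta<b_\nu]\,(L_j^*-Y_\nu)^+.$$
Integrating over $\theta>0$ proves the lemma. ∎

*6) Summing over time:* Set $\hat y_{\nu t}=\max\{L_{jt},\alpha\bar y_{\nu t}\}$. It covers the core loads, and
$$C(\hat y)\le\alpha C(\bar y)+\sum_t\Big(\sum_jp_{jt}L_{jt}+\sum_\nu b_\nu(L_{jt}-\alpha\bar y_{\nu t})^+\Big).\tag{10}$$
Both $\sum_t(\bar y_{\nu t}-\bar y_{\nu,t-D})^+$ and $\sum_t(\bar y_{\nu,t-D}-\bar y_{\nu t})^+$ are at most $D$ times the total increase of $\bar y_\nu$. We may therefore replace $\bar y_{\nu t}$ by $\bar y_{\nu,t-D}$ in the last term of (10), at an additional cost of $\alpha DC(\bar y)$.

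Now apply Lemmas 5 and 6 in each slot, taking $L^*$ from the routing of Lemma 4. That routing is feasible because the record dominates the true workloads, and it gives $\sum_t\Phi_t\le DC(\bar y)$. This proves (6b) and completes the proof of Theorem 2. ∎

**Remark:** If all edge clouds hold the same prediction, they can apply Lemma 4 to it without delay and use that lemma's routing. Lemmas 3 and 4 then give ratio $O(\kappa^3\log(2km))$. The growth in Theorem 1 is thus caused by disagreement between the predictions.

## V. Evaluation of the Bounds

**Influence of Network Size:** Theorems 1 and 2 immediately give the following.

**Corollary 1.** *Fix $\kappa>1$, $k\ge2$, $R$ and $D$. As $m\to\infty$,*
$$1-o(1)\le\frac{\ln r^*}{\sqrt{\ln\eta\,\ln m}}\le\sqrt2+o(1).$$
*If $\eta$ is a prime power, the quotient tends to $\sqrt2$.*

For example, unshared predictions with relative error $\pm1/3$ have $\eta=2$, and then $r^*=2^{(1+o(1))\sqrt{2\log_2m}}$.

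**Influence of Prediction Noise and Sharing:** Both theorems are uniform in $\kappa$ and $R$, so these may vary with $m$.

**Corollary 2.** *Fix $k\ge2$ and $D$, and let $\kappa$ stay bounded. Then $r^*$ is bounded by a power of $\log m$ if and only if*
$$\frac{\ln\kappa}{2R+1}=O\Big(\frac{(\log\log m)^2}{\log m}\Big).$$

*Proof.* Sufficiency follows from Theorem 2. If the condition fails, then $\sqrt{\ln\eta\ln m}/\ln\ln m\to\infty$ along a subsequence. There, $\ln\eta\ge1/\ln m$ eventually, so (2) exceeds every power of $\log m$. ∎

**Influence of Prediction Window Size:** A prediction issued earlier can travel farther before it is used. Suppose there is no record, but neighbors exchange $\mu\ge1$ rounds of messages, of any size, at the start of each slot. Predictions for slot $t$ are issued before the rounds of slot $t-w$, and the system starts $w$ slots early.

**Corollary 3.** *In this model, Theorems 1 and 2 hold with $R=\mu(w+1)$, where the factor $D$ in Theorem 2 is replaced by $\log^2(2m)$.*

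*Proof.* Data about slot $t$ travel at most $R$ hops before that slot is routed, so Theorem 1 applies. The same rounds suffice for Step #1.

By Linial and Saks [14], the vertices of any $m$-vertex graph can be partitioned into clusters of diameter $O(\log 2m)$ and colored with $O(\log 2m)$ colors, so that adjacent clusters have different colors. Apply this to the neighbor graph, and run Steps #2 and #3 separately for each cluster. Use one member's prediction as the cluster's record. It reaches the other members with delay $D=O(\log 2m)$.

The sum of the clusters' schedules $\hat y$ covers the total core loads. Each cluster's cost is bounded as before, in terms of the cost of $y^*$ at the core clouds it can use. A core cloud serves at most one cluster of each color, so summing loses a further factor $O(\log 2m)$. ∎

## VI. Related Work

For cloud resource control, Jiao et al. [1], [2] developed the cost model used here, applying the regularization method of Buchbinder et al. [3]. Shi et al. [4] combined regularization with exact look-ahead and proved a lower bound that is logarithmic in the dimension when reconfiguration is expensive. Bhattacharya et al. [5] obtained logarithmic ratios for chasing packing and covering constraints with resource augmentation. These works have a single decision maker.

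For decentralized decisions, Lin et al. [6] bounded the competitive ratio from both sides in terms of the window and the communication radius. Their analysis assumes smooth, strongly convex costs and exact predictions. Papadimitriou and Yannakakis [8] and Kuhn et al. [9] studied linear programs in which each agent knows part of the input exactly. Our agents know all of it approximately. That small private errors can defeat coordination is a classical theme in game theory [10].

Several ingredients of our proofs come from earlier work. Confusing the two ends of an edge is standard in lower bounds for graph orientation [11], [12]. Our two graphs are classical objects of coding theory and algebraic graph theory [15], [16]. Step #3 extends the degree peeling of Barenboim and Elkin [11] with prices and geometrically growing thresholds. The epochs of Lemma 4 follow the interval reduction of Gupta et al. [13], and Step #4 is a layered ski-rental rule as in [17]. To our knowledge, the $\exp\sqrt{\ln\eta\ln m}$ growth caused by disagreeing predictions, and the algorithm that matches it, are new.

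## VII. Conclusion

When edge clouds route on their own predictions, any fixed prediction error forces a competitive ratio beyond every power of $\log m$, even with sharing over any fixed number of hops. For uncapped resources and bounded SLA size, we determine the logarithm of the optimal ratio asymptotically within a factor $\sqrt2$, and with the exact leading constant when $\eta$ is a prime power. We leave open the constant for other $\eta$, and upper bounds under binding caps or with neither a record nor messages.
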